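# A direct proof of the optimality conditions for the minimal time problem for complementarity systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the first order conditions stated by Vieira, Brogliato and Prieur for the minimal time problem with complementarity constraints, under their Lipschitz, bounded slope and error bound assumptions. It applies Ekeland's principle to one penalized functional and invokes no earlier maximum principle. For every local minimizer of radius $R$, it yields a nonvanishing adjoint arc satisfying the adjoint inclusion and the Weierstrass condition. An example shows that the remaining published condition, the constancy of the Hamiltonian, is false in that generality. We prove it for global minimizers, for local minimizers up to time changes, and for local minimizers whose control is almost everywhere continuous with jumps uniformly smaller than $R$.

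*Keywords:* Minimum-time control, Complementarity problems, Mixed constraints, Nonsmooth maximum principle.

## 1. INTRODUCTION

We study first order conditions for the problem

$$T^*=\min\ T \tag{1}$$

$$\text{s.t.}\quad\begin{cases}\dot x(t)=\phi(x(t),u(t)),\quad (x(t),u(t))\in S\quad\text{a.e. on }[0,T],\\ x(0)=x_0,\quad x(T)=x_f,\end{cases} \tag{2}$$

where

$$S=\{(x,u)\in\mathbb R^n\times\mathcal U:\ g(x,u)\le0,\ h(x,u)=0,\ (G(x,u),H(x,u))\in\mathcal C^l\}$$

and $\mathcal C^l=\{(c,d)\in\mathbb R^l\times\mathbb R^l: 0\le c\perp d\ge0\}$. The set $\mathcal U\subseteq\mathbb R^m$ is closed, $\phi$ is Borel measurable, and the vector-valued maps $g,h,G,H$ are strictly differentiable, hence $C^1$.

Such conditions are the subject of (Vieira et al., 2019, Theorem 3). The argument given there changes time as in Vinter (2010) and then quotes the fixed-time theorem of Guo and Ye (2016). That theorem follows the reduction of Clarke and De Pinho (2010) to a differential inclusion, and so rests on the stratified necessary conditions of Clarke (2005). Other treatments of this last result include Bettiol et al. (2013) and Ioffe (2016), who obtains it by reduction to unconstrained problems. For free end-times with mixed constraints, see also De Pinho and Silva (2010).

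The proof below replaces this whole chain. We treat the pair $(y,u)\in S$ as a control, and measure by one Hilbert norm its failure to be a faster admissible trajectory. At an Ekeland point, the normalized residual is the multiplier, and the control solves a finite-dimensional minimization problem at almost every time. Two comparisons in that problem give the only estimate needed, and one passage to the limit concludes. We use no necessary condition for a differential inclusion or a Bolza problem, and no relaxation or existence theorem.

Several ingredients are classical. Decoupling the state from its copy $y$ by a quadratic penalty is an idea of Clarke (1993). Applying the variational principle to a norm of the constraint violations follows Ekeland (1979) and Li and Yong (1995). The time change goes back to Dubovitskii and Milyutin; see Vinter (2010). Penalizing the edge of the ball of radius $R$ is in the spirit of Clarke (2005). Lemmas 5 and 6 are versions of known facts, from Clarke (2005) and Ioffe and Outrata (2008) respectively, and are proved here. The contribution is the way these are combined.

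The published statement needs one correction. With its definition of a local minimizer, the constancy of the Hamiltonian can fail when the control jumps by more than $R$. We prove that condition under Assumption 3, which every solution of (1)(2) satisfies. The other conditions need no such assumption.

Section 2 states and proves the theorem, and Section 3 gives the counterexample. The general tools are listed in Appendix A.

## 2. NECESSARY CONDITIONS

### 2.1 Statement

An admissible pair is an arc (an absolutely continuous function) $x$ and a measurable function $u$ satisfying (2). Fix an admissible pair $z^*=(x^*,u^*)$ on $[0,T^*]$, with $T^*>0$, and a constant $R>0$. We write $\mathcal N^P,\mathcal N^L,\mathcal N^C$ for the proximal, limiting and Clarke normal cones, and $\partial^C$ for the Clarke subdifferential.

**Definition 1.** The pair $z^*$ is a *local minimizer of radius $R$* if, for some $\varepsilon>0$, no admissible pair with $T<T^*$ satisfies

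$$\int_0^T\|\dot x-\dot x^*\|\,dt\le\varepsilon,\qquad \|u(t)-u^*(t)\|\le R\ \text{ a.e. on }[0,T]. \tag{3}$$

It is a local minimizer of radius $R$ *up to time changes* if this remains true when the second inequality is relaxed to $\|u(\tau(t))-u^*(t)\|\le R$ a.e. on $[0,T']$, for some $T'\le T^*$ and some Lipschitz bijection $\tau:[0,T']\to[0,T]$ with $\dot\tau\in[\frac12,\frac32]$ and $|\tau(t)-t|\le\varepsilon$.

The *local error bound condition* holds at $\bar z\in S$ if there is $C>0$ such that, for all $z\in\mathbb R^n\times\mathcal U$ near $\bar z$,

$$\operatorname{dist}_S(z)\le C\big(\|g(z)_+\|+\|h(z)\|+\operatorname{dist}_{\mathcal C^l}(G(z),H(z))\big). \tag{4}$$

Put $S_*^{\varepsilon,R}(t)=\{(x,u)\in S:\|x-x^*(t)\|\le\varepsilon,\ \|u-u^*(t)\|\le R\}$. The next assumption is that of Vieira et al. (2019).

**Assumption 2.** There are $\varepsilon,\eta>0$ and measurable functions $k_x,k_u\ge0$ and $k_S>0$, with $k_x$ and $k_Sk_u$ integrable and $\eta k_S\le R$, such that for a.e. $t$ and all $(x,u),(x',u')\in S_*^{\varepsilon,R}(t)$,

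$$\|\phi(x,u)-\phi(x',u')\|\le k_x(t)\|x-x'\|+k_u(t)\|u-u'\|, \tag{5}$$

$$(\alpha,\beta)\in\mathcal N^P_S(x,u)\implies\|\alpha\|\le k_S(t)\|\beta\|. \tag{6}$$

As is implicit there, $\phi$ is understood to be Lipschitz near $z^*(t)$ for a.e. $t$, so that the subdifferential in (8b) is defined. Nothing is required of that local constant. We use the same $\varepsilon$ in Definition 1 and Assumption 2, decreasing it if necessary.

**Assumption 3.** One of the following holds.

(a) $z^*$ is a local minimizer of radius $R$ up to time changes. This is so for every global minimizer, and for every local minimizer in the sense of the first inequality in (3) alone.

(b) $u^*$ is continuous at almost every point, and there are $R'<R$ and $\sigma>0$ such that $\|u^*(s)-u^*(t)\|\le R'$ whenever $|s-t|<\sigma$.

For $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$, let

$$\Psi(z;\lambda)=g(z)^\intercal\lambda^g+h(z)^\intercal\lambda^h-G(z)^\intercal\lambda^G-H(z)^\intercal\lambda^H. \tag{7}$$

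The W-stationarity and Weierstrass conditions are listed below, with the labels they have in Vieira et al. (2019). The first is required for all $t\in[0,T^*]$, and the others for almost all $t$.

$$(\lambda_0,p(t))\ne0, \tag{8a}$$

$$(\dot p(t),0)\in\partial^C\langle-p(t),\phi\rangle(z^*(t))+\nabla_z\Psi(z^*(t);\lambda(t))+\{0\}\times\mathcal N^C_{\mathcal U}(u^*(t)), \tag{8b}$$

$$\lambda^g(t)\ge0,\qquad\lambda^g_j(t)=0\ \text{ if }g_j(z^*(t))<0, \tag{8c}$$

$$\lambda^G_j(t)=0\ \text{ if }G_j(z^*(t))>0, \tag{8d}$$

$$\lambda^H_j(t)=0\ \text{ if }H_j(z^*(t))>0, \tag{8e}$$

$$\lambda_0=\langle p(t),\phi(z^*(t))\rangle, \tag{8f}$$

$$(x^*(t),u)\in S,\ \|u-u^*(t)\|<R\implies\langle p(t),\phi(x^*(t),u)\rangle\le\langle p(t),\phi(z^*(t))\rangle. \tag{8g}$$

**Theorem 4.** Let $z^*$ be a local minimizer of radius $R$. Suppose that Assumption 2 holds, and that the local error bound condition holds at $z^*(t)$ for a.e. $t$.

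1. There exist a nowhere vanishing arc $p$ and a measurable $\lambda(\cdot)$ satisfying (8b)–(8e) and (8g).
2. If Assumption 3 also holds, they can be chosen, together with $\lambda_0\in\{0,1\}$, so that all of (8a)–(8g) hold.

### 2.2 Two finite-dimensional lemmas

Define

$$L=1+k_x+k_u,\qquad\kappa=2k_S+k_x/L,\qquad k=\kappa L,\qquad K=1+2R/\eta.$$

Then $k_S<\kappa<K$. The function $k$ is positive, and it is integrable because $k_S$ is bounded. By (5), $\phi$ is 1-Lipschitz on $S_*^{\varepsilon,R}(t)$ for the norm

$$|(y,u)|_t=k(t)\|y\|+L(t)\|u\|.$$

The bounded slope condition (6) is used only in the first lemma.

**Lemma 5.** For a.e. $t$ the following holds. Let $(y,u)\in S$ and $x\in\mathbb R^n$. Suppose that $x$ and $y$ are within $\varepsilon/4$ of $x^*(t)$, and that $\|u-u^*(t)\|+\kappa(t)\|x-y\|<R$. Then there is $u'$ with

$$(x,u')\in S,\qquad\|u'-u\|\le\kappa(t)\|x-y\|.$$

**Proof.** Let $(y',u')$ minimize $\kappa\|y'-x\|+\|u'-u\|$ over the closed set $S$. The minimum is at most $\kappa\|x-y\|$, so $\|y'-x^*(t)\|<\varepsilon$ and $\|u'-u^*(t)\|<R$. Hence (6) holds at all points of $S$ near $(y',u')$, and extends to limiting normals at $(y',u')$. If $y'\ne x$, Fermat's rule gives such a normal $(\alpha,\beta)$ with $\|\alpha\|=\kappa>k_S$ and $\|\beta\|\le1$, which is impossible. Thus $y'=x$. ∎

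**Lemma 6.** If (4) holds at $\bar z=(\bar x,\bar u)$, then every $\nu\in\mathcal N^L_S(\bar z)$ lies in $\nabla_z\Psi(\bar z;\lambda)+\{0\}\times\mathcal N^L_{\mathcal U}(\bar u)$ for some $\lambda$ satisfying (8c)–(8e) at $\bar z$.

**Proof.** Write the right side of (4) as $C\,e(F(z))$, where $F=(g,h,G,H)$ and $e(a,b,c,d)=\|a_+\|+\|b\|+\operatorname{dist}_{\mathcal C^l}(c,d)$.

Let $\nu_i\to\nu$ with $\nu_i\in\mathcal N^P_S(z_i)$ and $z_i\to\bar z$. There is $\sigma_i\ge 0$ such that $\langle\nu_i,z'-z_i\rangle\le\sigma_i\|z'-z_i\|^2$ for $z'\in S$. Taking for $z'$ a point of $S$ nearest to an arbitrary $z$ gives

$$\langle\nu_i,z-z_i\rangle\le\|\nu_i\|\operatorname{dist}_S(z)+4\sigma_i\|z-z_i\|^2.$$

Set $C'=C(\|\nu\|+1)$. For large $i$, the point $z_i$ is therefore a local minimizer on $\mathbb R^n\times\mathcal U$ of $C'e(F(z))-\langle\nu_i,z\rangle+4\sigma_i\|z-z_i\|^2$. Apply Fermat's rule, let $i\to\infty$, and use the chain rule. This gives the stated inclusion with

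$$(\lambda^g,\lambda^h,-\lambda^G,-\lambda^H)\in C'\partial^Ce(F(\bar z)).$$

The function $e$ is nondecreasing in each $a_j$. Near $F(\bar z)$ it is independent of $a_j$ if $g_j(\bar z)<0$, of $c_j$ if $G_j(\bar z)>0$, and of $d_j$ if $H_j(\bar z)>0$. Conditions (8c)–(8e) follow. ∎

### 2.3 Proof of Theorem 4

Both parts are proved together. They differ only in the set $A$ of allowed clock rates and in the radii $r_i$:

- for part 1, $A=\{1\}$ and $r_i\equiv R$;
- under Assumption 3(a), $A=[\frac12,\frac32]$ and $r_i\equiv R$;
- under Assumption 3(b), $A=[\frac12,\frac32]$ and $r_i(t)=R-\sup_{|s-t|<1/i}\|u^*(s)-u^*(t)\|$.

The last function is measurable, since $\sup_{|s-t|<1/i}\|u^*(s)-v\|$ is lower semicontinuous in $(t,v)$. In each case $r_i\to R$ a.e., and $r_i\ge r_0$ for large $i$, for some constant $r_0>0$.

In Steps 1 to 3 we fix such an $i$, so large that $1/i\le\varepsilon/4$ and $\mu:=2K/i\le r_0/4$. The dependence of the auxiliary objects on $i$ is not always displayed.

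**Step 1: the penalized problem.** Set $M=3+2(\int_0^{T^*}k)^{1/2}$, $N=3MR/\mu$, and

$$\Sigma(t)=\{(y,u)\in S:\|y-x^*(t)\|\le1/i,\ \|u-u^*(t)\|\le r_i(t)\},$$

$$\omega_t(u)=NL(t)\big(\|u-u^*(t)\|-r_i(t)+2\mu\big)_+.$$

The diameter of $\Sigma(t)$ for $|\cdot|_t$ is at most $(\mu+2R)L(t)\le3RL(t)$. The penalty $\omega_t$ serves to keep the control away from the edge of $\Sigma(t)$, where Lemma 5 is unavailable.

Let $W$ be the set of measurable functions $w=(a,z)=(a,y,u)$ with $w(t)\in A\times\Sigma(t)$ a.e., which lie at finite distance from $w^*=(1,z^*)$ for

$$d(w,w')=\int_0^{T^*}\big(|a-a'|+|z-z'|_t\big)\,dt.$$

This is a complete metric space. For $w\in W$, the function $\phi(z)$ is integrable, since $\|\phi(z)\|\le\|\dot x^*\|+|z-z^*|_t$. Put

$$x_w(t)=x_0+\int_0^ta\,\phi(z)\,ds,\qquad\tau_w(t)=\int_0^ta\,ds.$$

We have $\|a'\phi(z')-a\phi(z)\|\le\frac32|z'-z|_t+|a'-a|\,\|\phi(z)\|$. By dominated convergence, $w\mapsto x_w$ is thus continuous for the uniform norm.

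Extend $\dot x^*$ by zero, and let $B_w=\{t:\|u(t)-u^*(t)\|>\mu\}$. Choose $\delta_i\in(0,2^{-i})$ so that $d(w,w^*)\le\delta_i$ implies

$$\|x_w-x^*\|_\infty\le\frac1i,\qquad N^2\!\int_{B_w}k\le\frac1i,\qquad\int_0^{T^*}a\,\|\phi(z)-\dot x^*\circ\tau_w\|\,dt\le\varepsilon. \tag{9}$$

The second bound can be achieved because $B_w$ has measure at most $\delta_i/\mu$. The third integral is at most $\frac32(\delta_i+\|\dot x^*-\dot x^*\circ\tau_w\|_{L^1(0,T^*)})$. This is small with $\delta_i$, because $|\tau_w(t)-t|\le\delta_i$, composition with $\tau_w$ has norm at most 2 in $L^1$, and $\dot x^*$ can be approximated in $L^1$ by continuous functions of compact support.

Now pick $T_i\in(0,T^*)$ with $T^*-T_i\le\delta_i$ and $\|x^*(T_i)-x_f\|\le\delta_i^2$. Define

$$\Phi(w)=\Big(\|x_w(T_i)-x_f\|^2+(\tau_w(T_i)-T_i)_+^2+\int_0^{T_i}k\|x_w-y\|^2dt\Big)^{1/2},$$

$$J(w)=\Phi(w)+\int_0^{T^*}\omega_t(u(t))\,dt.$$

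The functional $J$ is continuous and nonnegative, and $J(w^*)\le\delta_i^2$. Ekeland's principle gives $w_i=(a_i,z_i)=(a_i,y_i,u_i)$, with $d(w_i,w^*)\le\delta_i$, which minimizes $J+\delta_id(\cdot,w_i)$ on $W$. Write $x_i,\tau_i,B_i,\Phi_i$ for the objects attached to $w_i$.

We claim that $\Phi_i>0$. Otherwise $(x,u)=(x_i,u_i)\circ\tau_i^{-1}$ is admissible on $[0,T]$, where $T=\tau_i(T_i)\le T_i<T^*$. By (9) and a change of variables, it satisfies the first inequality in (3). Moreover $\|u(\tau_i(t))-u^*(t)\|\le r_i(t)$ a.e. on $[0,T_i]$. If $A=\{1\}$, or under Assumption 3(a), this contradicts minimality directly. Under Assumption 3(b), the bound $|\tau_i(t)-t|<1/i$ gives $\|u(\tau_i(t))-u^*(\tau_i(t))\|\le R$, which is again a contradiction.

**Step 2: a pointwise minimum condition.** Normalize the residual by setting

$$\xi_i=\frac{x_f-x_i(T_i)}{\Phi_i},\qquad\gamma_i=\frac{(\tau_i(T_i)-T_i)_+}{\Phi_i},\qquad q_i=\frac{x_i-y_i}{\Phi_i}\,\mathbf 1_{[0,T_i]},$$

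and let $p_i(t)=\xi_i-\int_t^{T^*}kq_i\,ds$. Then

$$\|\xi_i\|^2+\gamma_i^2+\int_0^{T^*}k\|q_i\|^2dt=1. \tag{10}$$

By the Cauchy–Schwarz inequality, $c_i(t):=a_i(t)\|p_i(t)\|+\delta_i\le M$.

We claim that, for a.e. $t\le T_i$, the point $w_i(t)$ minimizes over $A\times\Sigma(t)$ the function

$$\begin{aligned}\Lambda_t(a,y,u)={}&a\big(\gamma_i-\langle p_i(t),\phi(y,u)\rangle\big)+\frac{k(t)}{2\Phi_i}\|y-x_i(t)\|^2+\omega_t(u)\\&+\delta_i\big(|a-a_i(t)|+|(y,u)-z_i(t)|_t\big).\end{aligned} \tag{11}$$

Suppose not. By measurable selection there are $\rho>0$, a set $E_0\subseteq[0,T_i]$ of positive measure and a measurable $\hat w(t)\in A\times\Sigma(t)$ with $\Lambda_t(\hat w(t))\le\Lambda_t(w_i(t))-\rho$ on $E_0$. Shrinking $E_0$, we may assume that $L$ and $\dot x^*$ are bounded on it.

Take $E\subseteq E_0$ of small measure $\theta>0$. Let $w\in W$ equal $\hat w$ on $E$ and $w_i$ elsewhere. The function $v=a\phi(z)-a_i\phi(z_i)$ vanishes off $E$ and is bounded independently of $E$, so $\Delta:=x_w-x_i=O(\theta)$ uniformly. Expanding the squares, and using $(s+s')_+^2\le s_+^2+2s_+s'+s'^2$, we get

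$$\begin{aligned}\Phi(w)-\Phi_i\le\frac{\Phi(w)^2-\Phi_i^2}{2\Phi_i}\le{}&-\langle\xi_i,\Delta(T_i)\rangle+\int_0^{T_i}k\langle q_i,\Delta\rangle\,dt+\gamma_i\int_E(a-a_i)\,dt\\&+\int_E\frac{k}{2\Phi_i}\big(\|y-x_i\|^2-\|y_i-x_i\|^2\big)dt+O(\theta^2).\end{aligned}$$

By Fubini's theorem, the first two terms on the right add up to $-\int_E\langle p_i,v\rangle\,dt$. Therefore

$$0\le J(w)+\delta_id(w,w_i)-J(w_i)\le\int_E\big(\Lambda_t(w)-\Lambda_t(w_i)\big)dt+O(\theta^2)\le-\rho\theta+O(\theta^2).$$

This is absurd for small $\theta$, and the claim is proved.

**Step 3: two comparisons.** Fix $t\le T_i$ at which the claim and Lemma 5 hold, and omit it from the notation. Comparing $w_i$ with $(a_i,x_i,u')$ in (11), we find that for every $(x_i,u')\in\Sigma(t)$,

$$\tfrac12k\Phi_i\|q_i\|^2+\omega_t(u_i)\le c_i\,|(x_i,u')-z_i|_t+\omega_t(u'). \tag{12}$$

By (9), we also have $\kappa\|x_i-y\|<\mu$ for every $(y,u)\in\Sigma(t)$.

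First apply Lemma 5 to the point $z^*$, with $x=x_i$. It gives $(x_i,u')\in\Sigma(t)$ with $\|u'-u^*\|<\mu$, so that $\omega_t(u')=0$. Then (12) yields $\omega_t(u_i)\le3MRL=NL\mu$, that is,

$$\|u_i-u^*\|\le r_i-\mu.$$

This margin allows us to apply Lemma 5 to the point $z_i$, again with $x=x_i$. It gives $(x_i,u')\in\Sigma(t)$ with $\|u'-u_i\|<\mu$ and

$$|(x_i,u')-z_i|_t\le2k\|x_i-y_i\|=2k\Phi_i\|q_i\|.$$

The penalty $\omega_t$ is $N$-Lipschitz for $|\cdot|_t$. If $t\notin B_i$, then $\|u'-u^*\|<2\mu$, and so $\omega_t(u')=0$. Hence (12) gives

$$\|q_i(t)\|\le4\big(c_i(t)+N\mathbf 1_{B_i}(t)\big). \tag{13}$$

This also holds for $t>T_i$, where $q_i=0$.

**Step 4: the limit.** Since $\sum_ii\,d(w_i,w^*)<\infty$, for a.e. $t$ we have $a_i(t)\to1$ and $i\|z_i(t)-z^*(t)\|\to0$. Consequently, for a.e. $t$ and all large $i$ (depending on $t$),

$$t<T_i,\quad t\notin B_i,\quad\text{and near }z_i(t),\ \ \Sigma(t)\text{ coincides with }S\text{ and }\omega_t=0. \tag{14}$$

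By (10), along a subsequence, $\xi_i\to\xi$, $\gamma_i\to\lambda_0\ge0$, and $q_i\to q$ weakly in $L^2(k\,dt)$. Then $p_i$ converges pointwise and boundedly to the arc $p(t)=\xi-\int_t^{T^*}kq\,ds$, which satisfies $\dot p=kq$.

*The limit $(\lambda_0,p)$ is not identically zero.* If it were, we would have $\xi_i\to0$, $\gamma_i\to0$, and $c_i\to0$ pointwise with $c_i\le M$. By (13) and the second bound in (9), $q_i$ would tend to $0$ in the norm of $L^2(k\,dt)$. This contradicts (10).

*Adjoint inclusion.* By (13) and (14), for a.e. $t$ the sequence $q_i(t)$ is bounded, and its set $Q(t)$ of cluster points lies in the ball of radius $4\|p(t)\|$. Mazur's lemma gives $q(t)\in\operatorname{conv}Q(t)$ a.e. In particular,

$$\|\dot p\|\le4k\|p\|\quad\text{a.e.} \tag{15}$$

By (11) and (14), for large $i$ the point $z_i(t)$ is a local minimizer on $S$ of

$$(y,u)\mapsto\langle-p(t),\phi(y,u)\rangle+\frac{k(t)}{2\Phi_i}\|y-x_i(t)\|^2$$

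plus a function whose Lipschitz constant on a fixed neighbourhood of $z^*(t)$ tends to $0$. Fermat's rule gives

$$(k(t)q_i(t),0)\in\partial^C\langle-p(t),\phi\rangle(z_i(t))+\mathcal N^L_S(z_i(t))+o(1).$$

The subdifferential is locally bounded, and both set-valued maps have closed graphs. Hence

$$k(t)Q(t)\times\{0\}\subseteq\partial^C\langle-p(t),\phi\rangle(z^*(t))+\mathcal N^L_S(z^*(t)).$$

By Lemma 6, the right side is contained in

$$\partial^C\langle-p(t),\phi\rangle(z^*(t))+\{\nabla_z\Psi(z^*(t);\lambda):\lambda\text{ satisfies (8c)–(8e)}\}+\{0\}\times\operatorname{conv}\mathcal N^L_{\mathcal U}(u^*(t)).$$

This set is convex, so it contains $(\dot p(t),0)$. That proves (8b)–(8e).

The multiplier $\lambda(t)$ can be selected measurably. Indeed, $\operatorname{conv}\mathcal N^L_{\mathcal U}$ consists of sums of $m$ limiting normals, so the relation just obtained between $(\dot p,p,z^*)$ and $\lambda$ is $\sigma$-compact, hence Borel.

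*Weierstrass condition.* Fix $t$ outside the null sets met so far, and let $(x^*(t),u)\in S$ with $\|u-u^*(t)\|<R$. Lemma 5 gives $u_i'\to u$ with $(x_i(t),u_i')\in S$. Since $r_i(t)-2\mu\to R$, for large $i$ this point lies in $\Sigma(t)$ and $\omega_t(u_i')=0$.

Let $a\in A$. In the inequality $\Lambda_t(w_i(t))\le\Lambda_t(a,x_i(t),u_i')$, drop the nonnegative penalties on the left and let $i\to\infty$. We obtain

$$\lambda_0-\langle p(t),\phi(z^*(t))\rangle\le a\big(\lambda_0-\langle p(t),\phi(x^*(t),u)\rangle\big). \tag{16}$$

The choice $a=1$ gives (8g).

*Conclusion.* If $A=\{1\}$, then all $\gamma_i$ vanish, so $\lambda_0=0$ and $p\not\equiv0$. If $A=[\frac12,\frac32]$, take $u=u^*(t)$ and $a=\frac12,\frac32$ in (16) to get (8f). Again $p\not\equiv0$, since otherwise (8f) would force $\lambda_0=0$.

In both cases, (15) and Gronwall's lemma show that $p$ vanishes nowhere. Finally, if $\lambda_0>0$, divide $(\lambda_0,p,\lambda)$ by $\lambda_0$. ∎

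## 3. A COUNTEREXAMPLE WITHOUT ASSUMPTION 3

Theorem 3 of Vieira et al. (2019) asserts (8a)–(8g) without Assumption 3. With the first notion of Definition 1, which is the one defined there, this cannot hold.

**Example 7.** Take $n=m=1$, $\mathcal U=[0,3]$, and

$$\dot x=u,\qquad0\le u-1\perp2-u\ge0,\qquad x_0=0,\quad x_f=3.$$

Then $S=\mathbb R\times\{1,2\}$. Let $u^*=1$ on $[0,1)$ and $u^*=2$ on $[1,2]$, so that $T^*=2$. Fix any $R<1$.

An admissible pair with $T<2$ and $|u-u^*|\le R$ would have $u=u^*$ a.e., and hence $x(T)<3$. No such pair exists, so $z^*$ is a local minimizer of radius $R$. Assumption 2 holds with $k_x=0$, $k_u=k_S=1$ and $\eta=R$. Near every point of $S$, inequality (4) is an equality with $C=1$.

However, (8b) gives $\dot p=0$, and (8f) then gives $\lambda_0=p=2p$. Thus $\lambda_0=p=0$, which contradicts (8a).

The example also shows that the bound $R'<R$ in Assumption 3(b) cannot be replaced by $R'\le\vartheta R$ for any $\vartheta>1$.

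**Remark 8.** The published proof chooses a function $b$ with $\|u^*-b\|<R/2$, and discards the constraint $\|\tilde u-b(\tau)\|\le R/2$ as inactive. That step requires $b$ to be continuous, and no such $b$ exists in Example 7.

When a continuous $b$ with $\sup\|u^*-b\|<R/2$ does exist, the bound on the jumps in Assumption 3(b) holds. Under that bound alone, without almost everywhere continuity, the proof of Section 2.3 applies unchanged, except that $r_i(t)$ increases to some $r(t)\ge R-R'$. It gives (8a)–(8f), and (8g) with $r(t)$ in place of $R$. We do not settle whether the full radius can be kept in that case.

## 4. CONCLUSION

Under the Lipschitz, bounded slope and error bound assumptions, the adjoint inclusion and the Weierstrass condition follow from one penalized problem and one limit. The same argument gives the constancy of the Hamiltonian under Assumption 3, and Example 7 shows that some such assumption is necessary. Only Lemma 6 uses the complementarity structure, so other descriptions of a closed set $S$ can be handled by changing that lemma.

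## REFERENCES

Bettiol, P., Boccia, A., and Vinter, R.B. (2013). Stratified necessary conditions for differential inclusions with state constraints. *SIAM Journal on Control and Optimization*, 51, 3903–3917.

Castaing, C. and Valadier, M. (1977). *Convex Analysis and Measurable Multifunctions*. Springer.

Clarke, F.H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Clarke, F.H. (1993). A decoupling principle in the calculus of variations. *Journal of Mathematical Analysis and Applications*, 172, 92–105.

Clarke, F.H. (2005). Necessary conditions in dynamic optimization. *Memoirs of the American Mathematical Society*, 173(816).

Clarke, F. and De Pinho, M.R. (2010). Optimal control problems with mixed constraints. *SIAM Journal on Control and Optimization*, 48(7), 4500–4524.

De Pinho, M.R. and Silva, G.N. (2010). Free time and mixed constrained optimal control problems. *49th IEEE Conference on Decision and Control*, 7045–7050.

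Ekeland, I. (1979). Nonconvex minimization problems. *Bulletin of the American Mathematical Society*, 1(3), 443–474.

Guo, L. and Ye, J.J. (2016). Necessary optimality conditions for optimal control problems with equilibrium constraints. *SIAM Journal on Control and Optimization*, 54(5), 2710–2733.

Ioffe, A.D. (2016). On necessary conditions for a minimum. *Journal of Mathematical Sciences*, 217(6), 751–772.

Ioffe, A.D. and Outrata, J.V. (2008). On metric and calmness qualification conditions in subdifferential calculus. *Set-Valued Analysis*, 16, 199–227.

Li, X. and Yong, J. (1995). *Optimal Control Theory for Infinite Dimensional Systems*. Birkhäuser.

Rockafellar, R.T. and Wets, R.J.-B. (1998). *Variational Analysis*. Springer.

Vieira, A., Brogliato, B., and Prieur, C. (2019). Optimality conditions for the minimal time problem for complementarity systems. *IFAC-PapersOnLine*, 52(16). Preprint hal-01856054.

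Vinter, R. (2010). *Optimal Control*. Springer.

## Appendix A. GENERAL TOOLS

**Ekeland's principle** (Ekeland (1979)). Let $J\ge0$ be continuous on a complete metric space, with $J(w^*)\le\delta^2$ for some $\delta>0$. Then some $\bar w$ with $d(\bar w,w^*)\le\delta$ minimizes $J+\delta d(\cdot,\bar w)$.

**Finite-dimensional calculus** (Clarke (1983), Rockafellar and Wets (1998)). For $f$ Lipschitz near $z$, the set $\partial^Cf(z)$ is the convex hull of the limits of gradients of $f$ at points tending to $z$. It is therefore bounded by the Lipschitz constant.

- The maps $\partial^Cf$ and $\mathcal N^L_D$, for $D$ closed, have closed graphs. So does $(p,z)\mapsto\partial^C\langle p,\phi\rangle(z)$, over the open set where $\phi$ is locally Lipschitz.
- *Fermat's rule:* if $z$ locally minimizes over a closed set $D$ a finite sum of functions $f_j$ that are Lipschitz near $z$, then $0\in\sum_j\partial^Cf_j(z)+\mathcal N^L_D(z)$.
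- *Chain rule:* if $F$ is $C^1$ and $e$ is Lipschitz, then $\partial^C(e\circ F)(z)\subseteq F'(z)^\intercal\partial^Ce(F(z))$.

**Measurable selection** (Castaing and Valadier (1977), Chapter III). A subset of $[0,T^*]\times\mathbb R^d$ that is measurable for the product of the Lebesgue and Borel $\sigma$-algebras has a Lebesgue measurable projection on $[0,T^*]$. It contains the graph of a measurable function defined on that projection.

**Mazur's lemma.** If $q_i\to q$ weakly in $L^2(k\,dt)$, then suitable convex combinations of the tails $\{q_j:j\ge i\}$ converge to $q$ in norm, and hence a.e. along a subsequence. Where the sequence $q_i(t)$ is bounded, its distance to its compact set $Q(t)$ of cluster points tends to zero. Thus $q(t)\in\operatorname{conv}Q(t)$ at almost every such $t$.
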